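# Maximal submonotonicity with a modulus: a sharp threshold for the sum theorem in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract** Daniilidis, Jules and Lassonde proved an analogue, for directionally submonotone subdifferentials, of Rockafellar's maximal monotonicity theorem. We examine how far the analogy extends to general operators that are submonotone with a uniform modulus $\omega$. In the separable infinite dimensional Hilbert space, Rockafellar's sum theorem holds for the maximal operators of this class if, and only if, $\int_0^1\omega(t)^2\,t^{-1}dt<\infty$. Sufficiency rests on an approximate Minty theorem. When the integral diverges, we construct an operator of the class that is maximal directionally submonotone at every point of the space and has a countable graph.

**Key words** Submonotone operator, maximality, sum theorem, Minty theorem, Lipschitz retraction.

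**AMS Subject Classification** *Primary* 47H05; *Secondary* 47H04, 49J52.

## 1 Introduction

Maximal monotonicity is useful because of what it implies. In a Hilbert space, if $T$ is maximal monotone, then $T+I$ is onto (Minty [8]), the closure of the domain of $T$ is convex [14], and $T+S$ is maximal for every maximal monotone $S$ whose domain has an interior point in the domain of $T$ (Rockafellar [13]). Submonotonicity, introduced by Spingarn [16], allows an error $o(\|x-y\|)$ in the monotonicity inequality. It characterizes approximate convexity of lower semicontinuous functions through their subdifferentials [5, 10]. Daniilidis, Jules and Lassonde [5, Theorem 6] showed that these subdifferentials are also maximal, in a pointwise sense, as are those of convex functions [12]. This raises the question of whether maximal submonotonicity has the same consequences as maximal monotonicity.

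The earlier results known to us concern finite dimensional spaces [17], locally bounded operators on open sets [4], or subdifferentials [9, 5], for which variational principles are available. When the error is $O(\|x-y\|^2)$, adding a multiple of the identity reduces the question to the monotone case. For general operators with a larger error, we know of neither a sum theorem nor a counterexample in infinite dimensional Hilbert space. (The sum problem for monotone operators in nonreflexive spaces, whose history is given in [3], is a different question.)

We answer the question for errors of the form $O(\|x-y\|\,\omega(\|x-y\|))$, uniform over the graph, with maximality understood within this class (see Definition 1). If $\int_0^1\omega(t)^2t^{-1}dt=\infty$, there is a maximal operator on $\ell_2$ whose graph is a sequence tending to infinity (Theorem 5). It has the maximality property of [5] at every point, yet its sum with the normal cone operator of a suitable ball is not maximal. If the integral converges, an approximate Minty theorem and the exact sum theorem hold in every Hilbert space (Theorem 8 and Corollary 8.1). The threshold is therefore sharp (Theorem 9). In the last section we show that the pointwise maximality of [5], assumed on the whole closure of the domain, gives neither convexity of that closure nor stability under addition of the subdifferential of a Lipschitz convex function.

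## 2 Maximal submonotonicity with a modulus

In what follows, $H$ is a real Hilbert space, identified with its dual. An operator $T:H\rightrightarrows H$ is identified with its graph. We write $\operatorname{Dom}T$ and $\operatorname{Ran}T$ for its domain and range, and $T|_K:=T\cap(K\times H)$. The Clarke subdifferential is denoted by $\partial_C$. For a nonempty closed convex set $K$, the normal cone operator $N_K$ is the subdifferential of the indicator function of $K$.

Following [5], $T$ is *directionally submonotone at* $x_0$ if, for each unit vector $d$ and each $\varepsilon>0$, the inequality
$$\langle x^*-y^*,x-y\rangle\ge-\varepsilon\|x-y\|$$
holds for all $(x,x^*),(y,y^*)\in T$ with $x\ne y$ close enough to $x_0$ and $(x-y)/\|x-y\|$ close enough to $d$. It is *maximal directionally submonotone at* $x_0$ if, in addition, $\xi\in T(x_0)$ whenever $T\cup\{(x_0,\xi)\}$ is directionally submonotone at $x_0$.

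By a *modulus* we mean a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$, vanishing exactly at $0$, such that $\omega(t)/t$ is nonincreasing. The last condition is automatic for concave $\omega$. Put $\psi(t):=t\,\omega(t)$. Since $\sqrt{\psi(t)}/t$ is nonincreasing, $\sqrt\psi$ is subadditive, so
$$\psi(s+t)\le2\psi(s)+2\psi(t).\tag{1}$$
Treating the cases $t\ge r$ and $t<r$ separately, we also get
$$\psi(t)\le\mu t^2+\frac{\omega(r)^2}{4\mu}\qquad\text{for } t\ge0,\ r>0,\ \mu\ge\omega(r)/r.\tag{2}$$
We call $\omega$ *square-Dini* if $\int_0^1\omega(t)^2t^{-1}dt<\infty$. Equivalently,
$$\sigma(r):=\Big(\sum_{j\ge0}\omega(2^{-j}r)^2\Big)^{1/2}$$
is finite for some, and then every, $r>0$. In that case $\sigma(r)\to0$ as $r\to0$.

**Definition 1 (Maximal $\omega$-monotonicity)** An operator $T$ is *$\omega$-monotone* if there is a constant $c>0$ such that
$$\langle x^*-y^*,x-y\rangle\ge-c\,\psi(\|x-y\|)\qquad\text{for all }(x,x^*),(y,y^*)\in T.$$
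It is *maximal $\omega$-monotone* if, moreover, it has no proper $\omega$-monotone extension, with any constant.

Inequalities of this type were studied by Rolewicz [15]. They imply directional submonotonicity at every point. Replacing $\omega$ by $c\omega$ does not change the class, so we may assume $c=1$ when convenient. The two propositions of this section relate Definition 1 to [5, Theorem 6]. The first follows the method of that theorem and uses the following result of [18], in the form given in [5, Section 2].

**Zagrodny's Inequality:** *Let $f:H\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous, let $f(y)<\infty$ and $x\ne y$, and let $\rho\le f(x)$ be real. There is a sequence $(y_n,y_n^*)\in\partial_Cf$ such that $y_n$ converges to a point of $[y,x)$ and*
$$\liminf_n\Big\langle y_n^*,\frac{x-y_n}{\|x-y_n\|}\Big\rangle\ge\frac{\rho-f(y)}{\|x-y\|}.$$

**Proposition 2 (Subdifferentials)** *If $f$ is proper and lower semicontinuous and $\partial_Cf$ is $\omega$-monotone, then $\partial_Cf$ is maximal $\omega$-monotone. This applies in particular to normal cone operators and to the zero operator.*

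**Proof.** Let $\partial_Cf\cup\{(x,\xi)\}$ be $\omega$-monotone with constant $c$. Insert the bound $\langle y_n^*,x-y_n\rangle\le\langle\xi,x-y_n\rangle+c\psi(\|x-y_n\|)$ into Zagrodny's inequality and let $\rho$ increase to $f(x)$. This gives
$$f(x)\le f(y)+\langle\xi,x-y\rangle+c\,\psi(\|x-y\|)\qquad\text{for all }y.$$
Thus $f(x)$ is finite and $\xi$ is a Fréchet subgradient, hence a Clarke subgradient, of $f$ at $x$. ■

We shall measure how far a pair is from belonging to $T$ by a variant of Fitzpatrick's function [7]. For $A\ge1$, set
$$\Phi_T^A(x,\xi):=\sup_{(y,y^*)\in T}\big\{\langle\xi-y^*,y-x\rangle-A\psi(\|y-x\|)\big\}.$$

**Lemma 3** *Let $T$ be maximal $\omega$-monotone with constant $1$, and let $A\ge1$. Then $\Phi_T^A\ge0$, with equality exactly on $T$. Moreover, for all $(x_1,\xi_1),(x_2,\xi_2)\in H\times H$,*
$$\langle\xi_1-\xi_2,x_1-x_2\rangle\ge-4A\psi(\|x_1-x_2\|)-2\Phi_T^A(x_1,\xi_1)-2\Phi_T^A(x_2,\xi_2).\tag{3}$$

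**Proof.** Clearly $\Phi_T^A=0$ on $T$. If $\Phi_T^A(x,\xi)\le0$, then $T\cup\{(x,\xi)\}$ is $\omega$-monotone, so $(x,\xi)\in T$. This proves the first assertion.

Let $(\bar x,\bar\xi)$ be the midpoint of the two pairs, and let $q$ be the left side of (3). We have
$$\tfrac12\sum_{i=1}^2\langle\xi_i-y^*,y-x_i\rangle=\langle\bar\xi-y^*,y-\bar x\rangle-q/4.$$
By (1) and $2\psi(t/2)\le\psi(t)$, also $\psi(\|y-x_i\|)\le2\psi(\|y-\bar x\|)+\psi(\|x_1-x_2\|)$. Hence
$$\tfrac12\sum_{i=1}^2\Phi_T^A(x_i,\xi_i)\ge\Phi_T^{2A}(\bar x,\bar\xi)-q/4-A\psi(\|x_1-x_2\|),$$
and (3) follows from $\Phi_T^{2A}\ge0$. ■

**Proposition 4 (Pointwise maximality)** *A maximal $\omega$-monotone operator is maximal directionally submonotone at every point of its domain.*

**Proof.** Let $T$ be such an operator, with constant $1$. Let $x\in\operatorname{Dom}T$, and let $T\cup\{(x,\xi)\}$ be directionally submonotone at $x$. Fix $(z,z^*)\in T$ with $z\ne x$, and put $s:=x+t(z-x)$, where $0<t<1$. For $(y,y^*)\in T$,
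$$\langle y^*,s-y\rangle=(1-t)\langle y^*,x-y\rangle+t\langle y^*,z-y\rangle.\tag{4}$$
Since $x,z\in\operatorname{Dom}T$, the right side is at most $c'(1+\psi(\|y-s\|))$, with $c'$ independent of $(y,y^*)$. Here we used (1) and the inequality $\tau\le1+\psi(\tau)/\omega(1)$.

As $\Phi_T^n(s,0)\ge0$, there are $(y_n,y_n^*)\in T$ with
$$\langle y_n^*,s-y_n\rangle\ge n\psi(\|y_n-s\|)-1/n.$$
It follows that $y_n\to s$ and $\liminf_n\langle y_n^*,s-y_n\rangle\ge0$.

Given $\varepsilon>0$, take $t$ small. Bound the first term on the right of (4) by directional submonotonicity and the second by $\omega$-monotonicity. In the limit,
$$0\le(1-t)\big(\langle\xi,x-s\rangle+\varepsilon\|x-s\|\big)+t\big(\langle z^*,z-s\rangle+\psi(\|z-s\|)\big).$$
Dividing by $t(1-t)$ and letting $\varepsilon\to0$ gives $\langle z^*-\xi,z-x\rangle\ge-\psi(\|z-x\|)$. By maximality, $\xi\in T(x)$. ■

## 3 A maximal submonotone operator with countable graph

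The construction uses the following result of Nowak [11] and Benyamini–Sternfeld [2].

**Lipschitz Retraction Theorem:** *There is a Lipschitz retraction of the closed unit ball of $\ell_2$ onto its unit sphere.*

Subtracting the identity and extending by zero, we obtain a map $k:\ell_2\to\ell_2$, Lipschitz with some constant $L$, such that
$$\|k(u)\|\le2,\qquad\|u+k(u)\|\ge1,\qquad k(u)=0\ \text{ if }\|u\|\ge1.\tag{5}$$
Thus $k$ removes the zero of the identity map, a standard device in fixed point theory. We use it at every dyadic scale, in mutually orthogonal subspaces. Its cost in monotonicity is essentially paid at one scale at a time, whereas its contributions to the squared norm add up over all scales.

**Theorem 5 (A countable maximal operator)** *Let $H$ be separable and infinite dimensional, and let the modulus $\omega$ fail to be square-Dini. There is an at most single-valued $\omega$-monotone operator $T$ on $H$ such that:*

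(a) *$\operatorname{Dom}T$ is countable and dense;*

(b) *$T$ is maximal directionally submonotone at every point of $H$, and hence maximal $\omega$-monotone;*

(c) *for every $\kappa\ge0$, each bounded set contains only finitely many points of $\operatorname{Ran}(T+\kappa I)$.*

**Proof.** *Step 1: Construction.* Put $\omega_m:=\omega(2^{-m})$, $c_0:=\omega_0$, and $c_m:=\omega_m-\omega_{m-1}/2$ for $m\ge1$. Then
$$0\le c_m\le\omega_m,\qquad\sum_{m=0}^n2^mc_m=2^n\omega_n.\tag{6}$$
So $(\omega_n)$ is the convolution of $(c_m)$ with the summable sequence $(2^{-m})$. Since $\sum\omega_n^2=\infty$, Young's inequality gives $\sum c_m^2=\infty$.

Write $H$ as the Hilbert sum of copies of $\ell_2$ indexed by $m\ge0$, with coordinate maps $P_m:H\to\ell_2$. Let $H_N:=\{x\mid P_mx=0\text{ for }m\ge N\}$, and fix a unit vector $e\in\ell_2$. Choose pairs $(N_n,b_n)$, $n\ge1$, with $N_n\ge1$, such that for every $N\ge1$ the set $\{b_n\mid N_n=N\}$ is a dense subset of $H_N$.

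Starting from $m_0:=0$, put $l_n:=\max\{N_n,m_{n-1}\}$ and choose $m_n>l_n+1$ with
$$\sum_{l_n<m<m_n}c_m^2\ge n.\tag{7}$$
Define two points $a_n^+$ and $a_n^-$ by
$$P_ma_n^\pm:=\begin{cases}P_mb_n,&m<N_n,\\ \pm2^{-m}e,&N_n\le m<m_n,\\0,&m\ge m_n.\end{cases}$$
Let $D$ be the set of all these points, and let $D_m:=\{a_n^\pm\mid m_n\le m\}$. Set
$$\theta_m(x):=\min\{1,2^m\operatorname{dist}(x,D_m)\},$$
with $\theta_m:=1$ if $D_m$ is empty, and
$$g_m(x):=\theta_m(x)\,k(2^mP_mx),\qquad W_m(x):=c_m\big(2^mP_mx+g_m(x)\big).$$
Each $W_m:H\to\ell_2$ is continuous. Define
$$\operatorname{Dom}T:=\Big\{x\ \Big|\ \sum_m\|W_m(x)\|^2<\infty\Big\},\qquad Tx:=(W_m(x))_{m\ge0}.$$

*Step 2: $T$ is $\omega$-monotone.* Let $x,y\in\operatorname{Dom}T$, $h:=x-y$ and $t:=\|h\|>0$. The number $\gamma_m:=\|g_m(x)-g_m(y)\|$ is at most $\min\{(L+2)2^mt,\,4\}$, and
$$\langle W_m(x)-W_m(y),P_mh\rangle\ge c_m\big(2^m\|P_mh\|^2-\gamma_m\|P_mh\|\big)\ge-2^{-m-2}c_m\gamma_m^2.$$
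By (6) and the properties of a modulus,
$$\sum_{2^{-m}\ge t}2^mc_m\le\frac{\omega(t)}t,\qquad\sum_{2^{-m}<t}2^{-m}c_m\le2t\,\omega(t).$$
Use the first bound on $\gamma_m$ when $2^{-m}\ge t$ and the second otherwise. Summing over $m$, we get
$$\langle Tx-Ty,x-y\rangle\ge-\big(\tfrac14(L+2)^2+8\big)\psi(t).$$

*Step 3: $\operatorname{Dom}T=D$, and (c) holds.* Since $k(\pm e)=0$, and $\theta_m(a_n^\pm)=0$ for $m\ge m_n$, we have
$$W_m(a_n^\pm)=\pm c_me\quad(N_n\le m<m_n),\qquad W_m(a_n^\pm)=0\quad(m\ge m_n).\tag{8}$$
Hence $D\subset\operatorname{Dom}T$. By (7), $\|Ta_n^\pm+\kappa a_n^\pm\|^2\ge n$ for $\kappa\ge0$. So (c) will follow from the reverse inclusion.

Let $x\in\operatorname{Dom}T$. By (5), $\|W_m(x)\|\ge c_m$ whenever $\theta_m(x)=1$. Suppose that, for some $n$ and some sign,
$$\|x-a_n^\pm\|<2^{-m_n}.\tag{9}$$
Then $\|P_{l_n}x\|\ge2^{-l_n-1}$. For $l_n<m<m_n$, the map $P_{l_n}$ vanishes on $D_m$, because $l_n\ge m_{n-1}$. Thus $\theta_m(x)=1$ for these $m$, and $\|Tx\|^2\ge n$ by (7). Consequently, (9) holds for only finitely many $n$.

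If $x\notin D$, the finitely many points $a_n^\pm$ satisfying (9) are at positive distance from $x$. Any other point $a_n^\pm\in D_m$ is at distance at least $2^{-m_n}\ge2^{-m}$ from $x$. So $\theta_m(x)=1$ for all large $m$, which contradicts $\sum c_m^2=\infty$. Hence $x\in D$.

*Step 4: For every $s\in H$ there are points $y_N\in D$ with*
$$y_N\to s,\qquad\limsup_N\langle Ty_N,y_N-s\rangle\le0.\tag{10}$$
Fix $N$. Choose $n$ with $N_n=N$ such that $b_n$ lies within $1/N$ of the projection of $s$ onto $H_N$, and so close to it that
$$\sum_{m<N}c_m\big(2^m\|P_mb_n\|+2\big)\|P_m(b_n-s)\|\le1/N.$$
Choose the sign so that $\pm\sum_{N\le m<m_n}c_m\langle e,P_ms\rangle\ge0$, and let $y_N:=a_n^\pm$. Since $\|y_N-b_n\|\le2^{1-N}$, we have $y_N\to s$. By (8),
$$\langle Ty_N,y_N-s\rangle\le1/N+\sum_{m\ge N}2^{-m}c_m.$$
This proves (10) and completes the proof of (a).

*Step 5: Maximality.* We prove a slightly stronger statement, for use in Section 6. Let $K\subset H$, and suppose that $T|_K\cup\{(x,\xi)\}$ is directionally submonotone at $x$. On the dense subspace $V:=\bigcup_NH_N$, define the linear form
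$$\Lambda(d):=\sum_m\langle W_m(x)-P_m\xi,P_md\rangle.$$
We claim that
$$\Lambda(d)\ge0\quad\text{if }d\in V\text{ and }x+td\in\operatorname{int}K\text{ for all small }t>0.\tag{11}$$

We may assume $\|d\|=1$. Fix $\varepsilon>0$, take $t>0$ small, and apply (10) to $s:=x+td$. Eventually $y_N\in K$, and $(y_N-x)/\|y_N-x\|\to d$. Writing $y_N-x=(y_N-s)+td$, we obtain
$$-\varepsilon t\le\limsup_N\langle Ty_N-\xi,y_N-x\rangle\le t\sum_m\langle W_m(s)-P_m\xi,P_md\rangle.$$
The sum is finite and each $W_m$ is continuous. Dividing by $t$, then letting $t\to0$ and $\varepsilon\to0$, proves (11).

For $K=H$, (11) gives $\Lambda=0$, that is, $W_m(x)=P_m\xi$ for all $m$. Thus $x\in\operatorname{Dom}T$ and $\xi=Tx$, which is (b). ■

## 4 An approximate Minty theorem

In this section $H$ is any Hilbert space, and $T,S$ are maximal $\omega$-monotone operators with constant $1$. We assume the qualification condition
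$$\bigcup_{\lambda>0}\lambda(\operatorname{Dom}T-\operatorname{Dom}S)=H.\tag{Q}$$
It is familiar from the monotone case (see [1]) and is implied by Rockafellar's condition $\operatorname{Dom}T\cap\operatorname{int}\operatorname{Dom}S\ne\emptyset$. Under (Q) the two domains meet. After a translation, we may assume that both contain $0$.

Put $\Phi(x,\xi,\zeta):=\Phi_T^8(x,\xi)+\Phi_S^8(x,\zeta)$. For two triples, with $w_i:=\xi_i+\zeta_i$, Lemma 3 gives
$$\langle w_1-w_2,x_1-x_2\rangle\ge-64\psi(\|x_1-x_2\|)-2\Phi(x_1,\xi_1,\zeta_1)-2\Phi(x_2,\xi_2,\zeta_2).\tag{12}$$

**Lemma 6 (Closedness)** *If $x_n\to x$ in norm, $\xi_n+\zeta_n\to w$ weakly, and $\Phi(x_n,\xi_n,\zeta_n)\to0$, then $w\in T(x)+S(x)$.*

**Proof.** For $y\in\operatorname{Dom}T$ and $u\in\operatorname{Dom}S$, the definition of $\Phi$ shows that the sequence
$$\langle\xi_n,y-x_n\rangle+\langle\zeta_n,u-x_n\rangle=\langle\xi_n,y-u\rangle+\langle\xi_n+\zeta_n,u-x_n\rangle$$
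is bounded above. Hence so is $\langle\xi_n,y-u\rangle$. By (Q) and the uniform boundedness principle, $(\xi_n)$ is bounded. Along a subsequence, $\xi_n\to\xi$ and $\zeta_n\to w-\xi$ weakly. Passing to the limit in each term of the suprema gives $\Phi(x,\xi,w-\xi)\le0$, and Lemma 3 applies. ■

Fix $r>0$ and $\kappa\ge256\,\omega(r)/r$. For $j\ge0$, we now write
$$\kappa_j:=2^j\kappa,\qquad\omega_j:=\omega(2^{-j}r),\qquad\varepsilon_j:=\omega_j^2/\kappa_j.$$
The sequence $(\varepsilon_j)$ decreases to $0$. Applying (2) at the scale $2^{-j}r$ gives
$$\psi(t)\le\kappa_jt^2/256+64\,\varepsilon_j\qquad(t\ge0).\tag{13}$$

The next lemma solves the inclusion $z\in(T+S+B)(x)$ approximately. Its key feature is that the error depends only on the behavior of $B$ outside a finite dimensional subspace. The proof begins with the classical argument of Debrunner and Flor [6].

**Lemma 7 (Approximate solutions)** *Let $B$ be a bounded self-adjoint linear operator such that $B\ge\kappa I$ and $B-\kappa_nI$ has finite rank. For every $z\in H$ there is a triple $(x,\xi,\zeta)$ with*
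$$\xi+\zeta+Bx=z,\qquad\Phi(x,\xi,\zeta)\le2^{11}\varepsilon_n.$$

**Proof.** For $p=(y,y^*,u,u^*)\in T\times S$, put
$$\begin{aligned}G_p^A(x,x',v):={}&\big\langle\tfrac12(z-Bx)-v-y^*,\,y-x\big\rangle-A\psi(\|y-x\|)\\&+\big\langle\tfrac12(z-Bx')+v-u^*,\,u-x'\big\rangle-A\psi(\|u-x'\|).\end{aligned}$$
For a continuous affine function $\ell_p$, this equals
$$\begin{aligned}&\big[\tfrac12\langle Bx,x\rangle-A\psi(\|y-x\|)\big]+\big[\tfrac12\langle Bx',x'\rangle-A\psi(\|u-x'\|)\big]\\&\qquad+\langle v,x-x'\rangle-\langle v,y-u\rangle+\ell_p(x,x').\end{aligned}\tag{14}$$

If a bounded net $(x_i)$ converges weakly to $x$, the finite rank assumption gives
$$\langle Bx_i,x_i\rangle=\langle Bx,x\rangle+\kappa_n\|x_i-x\|^2+o(1).$$
By (1) and (13), it follows for $A\le4$ that
$$\liminf_i\big[\tfrac12\langle Bx_i,x_i\rangle-A\psi(\|y-x_i\|)\big]\ge\tfrac12\langle Bx,x\rangle-2A\psi(\|y-x\|)-2^9\varepsilon_n.\tag{15}$$
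Fix $p_0\in T\times S$ with $y=u=0$. By (13) and (14), for $A\le4$ the function $(x,x')\mapsto G_{p_0}^A(x,x',M(x-x'))$ is coercive, uniformly in $M\ge1$.

Fix an integer $M\ge1$ and a finite set $F=\{p_i\}\subset T\times S$ containing $p_0$. To each probability vector $(\lambda_i)$ associate $x:=\sum\lambda_iy_i$, $x':=\sum\lambda_iu_i$ and $v:=M(x-x')$. By (1),
$$\sum_i\lambda_i\langle y_i^*,y_i-x\rangle=\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle y_i^*-y_j^*,y_i-y_j\rangle\ge-2\sum_i\lambda_i\psi(\|y_i-x\|).$$
The same holds for $S$, so $\sum_i\lambda_iG_{p_i}^2(x,x',v)\le0$. Thus each $\lambda$ belongs to one of the closed sets $\{\lambda\mid G_{p_i}^2(x,x',v)\le0\}$ with $\lambda_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma, these sets have a common point.

The corresponding pairs $(x,x')$, indexed by $F$, form a bounded net by coercivity. Let $(x_M,x_M')$ be a weak cluster point, and put $v_M:=M(x_M-x_M')$. From (14), (15) and the weak lower semicontinuity of $M\|x-x'\|^2$, we obtain
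$$G_p^4(x_M,x_M',v_M)\le2^{10}\varepsilon_n\qquad\text{for all }p\in T\times S.$$

Now let $M\to\infty$. By coercivity, $(x_M,x_M')$ is bounded. By (14), $-\langle v_M,y-u\rangle$ is bounded above for each $y\in\operatorname{Dom}T$ and $u\in\operatorname{Dom}S$. So (Q) implies that $(v_M)$ is bounded, and therefore $x_M-x_M'\to0$. A subsequence of $(x_M,x_M',v_M)$ converges weakly to some $(x,x,v)$. A second use of (15) gives $G_p^8(x,x,v)\le2^{11}\varepsilon_n$ for all $p$. Take $\xi:=\frac12(z-Bx)-v$ and $\zeta:=\frac12(z-Bx)+v$. ■

To make the error vanish, we let $B$ double along an increasing sequence of finite dimensional subspaces adapted to $T$ and $S$.

**Theorem 8 (Approximate Minty theorem)** *Let $\omega$ be square-Dini, and let $T,S$ be maximal $\omega$-monotone operators with constant $1$ that satisfy* (Q). *Let $r>0$ and $\kappa\ge256\,\omega(r)/r$. For every $z\in H$ there is $(x,w)\in T+S$ with*
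$$\|w+\kappa x-z\|\le320\,\sigma(r).\tag{16}$$

**Proof.** Fix $w^0\in T(0)+S(0)$. Comparing any triple given by Lemma 7 with a decomposition of $w^0$, we get from (12) and (13)
$$\tfrac34\kappa\|x\|^2\le\|z-w^0\|\,\|x\|+2^{13}\varepsilon_0.$$
So, for the given $z$, we have $\|x\|\le R$ with $R$ independent of $B$ and $n$.

We construct finite dimensional subspaces $\{0\}=E_{-1}\subset E_0\subset E_1\subset\cdots$. Given $E_{j-1}$, choose a finite $\omega_j$-net $Z_j$ of the compact set
$$z+\{v\in E_{j-1}\mid\|v\|\le\kappa_jR\}.$$
For each $z'\in Z_j$, Lemma 7 with $B=\kappa_jI$ provides a triple such that
$$\xi'+\zeta'+\kappa_jx'=z',\qquad\Phi(x',\xi',\zeta')\le2^{11}\varepsilon_j.\tag{17}$$
Let $X_j$ be the finite set of the points $x'$ so chosen, and let $E_j$ be spanned by $E_{j-1}$ and $X_j$.

Let $Q_j$ be the orthogonal projection onto $E_j^\perp$, and put
$$B_n:=\kappa I+\sum_{i=0}^{n-1}\kappa_iQ_i.$$
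The operator $\kappa_jI-B_j=\sum_{i<j}\kappa_i(I-Q_i)$ has range in $E_{j-1}$ and norm at most $\kappa_j$. For $n\ge j$, the operator $B_n-B_j$ is positive semidefinite and vanishes on $E_j$. By Lemma 7, there are triples with
$$w_n:=\xi_n+\zeta_n=z-B_nx_n,\qquad\Phi(x_n,\xi_n,\zeta_n)\le2^{11}\varepsilon_n,\qquad\|x_n\|\le R.$$

Fix $j\le n$. Choose $z'\in Z_j$ such that $\eta:=z+(\kappa_jI-B_j)x_n-z'$ has norm at most $\omega_j$. Take the corresponding triple (17), and put $h:=x_n-x'$. As $x'\in E_j$,
$$w_n-(\xi'+\zeta')=\eta-\kappa_jh-(B_n-B_j)h.$$
Hence (12) and (13) give
$$\kappa_j\|h\|^2\le\omega_j\|h\|+64\psi(\|h\|)+2^{13}\varepsilon_j\le\tfrac12\kappa_j\|h\|^2+(1+2^{12}+2^{13})\varepsilon_j.$$
It follows that
$$\|Q_jx_n\|\le\operatorname{dist}(x_n,X_j)\le160\,\omega_j/\kappa_j\qquad(n\ge j).\tag{18}$$
In particular, the sequence $(x_n)$ is totally bounded.

The operator $B_n$ acts as $\kappa$ on $E_0$, as $\kappa_{j+1}$ on $E_{j+1}\cap E_j^\perp$ for $0\le j\le n-2$, and as $\kappa_n$ on $E_{n-1}^\perp$. By orthogonality and (18),
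$$\|w_n+\kappa x_n-z\|^2=\|(B_n-\kappa I)x_n\|^2\le\sum_{j<n}\kappa_{j+1}^2\|Q_jx_n\|^2\le320^2\sigma(r)^2.$$
Along a subsequence, therefore, $x_n\to x$ in norm and $w_n\to w$ weakly. The limit satisfies (16), and $(x,w)\in T+S$ by Lemma 6. ■

**Corollary 8.1 (Sum theorem)** *Let $\omega$ be square-Dini. If $T,S$ are maximal $\omega$-monotone operators on a Hilbert space and satisfy* (Q), *then $T+S$ is maximal $\omega$-monotone.*

**Proof.** The sum is $\omega$-monotone, and we may assume that $T$ and $S$ have constant $1$. Let $(T+S)\cup\{(\bar x,\bar w)\}$ be $\omega$-monotone with constant $c$. For large $\kappa$, Theorem 8 applies with $r:=256/\kappa$ and $z:=\bar w+\kappa\bar x$. It yields $(x_\kappa,w_\kappa)\in T+S$ such that
$$\eta_\kappa:=w_\kappa-\bar w+\kappa(x_\kappa-\bar x)\to0\qquad(\kappa\to\infty).$$
With $t_\kappa:=\|x_\kappa-\bar x\|$, the assumption on $(\bar x,\bar w)$ gives
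$$\kappa t_\kappa\le\|\eta_\kappa\|+c\,\omega(t_\kappa).$$
Since $\omega(t)\le\omega(1)(1+t)$, we deduce first that $t_\kappa\to0$ and then that $\kappa t_\kappa\to0$. Thus $(x_\kappa,w_\kappa)\to(\bar x,\bar w)$, and Lemma 6 gives $(\bar x,\bar w)\in T+S$. ■

**Remark.** The same argument, with Minty's theorem in place of Theorem 8, shows that every maximal monotone operator on $H$ is maximal $\omega$-monotone. So Corollary 8.1 contains the Hilbert space case of Rockafellar's theorem [13].

If $H$ is finite dimensional, Lemma 7 applies to $B=\kappa I$ for every $n$. By compactness and Lemma 6, $T+S+\kappa I$ is then onto, and the corollary holds for every modulus.

## 5 Characterization of the admissible moduli

The results of the two preceding sections combine as follows.

**Theorem 9 (The square-Dini threshold)** *Let $H$ be a separable infinite dimensional Hilbert space and $\omega$ a modulus. With $T$ and $S$ ranging over the maximal $\omega$-monotone operators on $H$, the following are equivalent:*

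(i) *$\int_0^1\omega(t)^2t^{-1}dt<\infty$;*

(ii) *$T+S$ is maximal $\omega$-monotone whenever* (Q) *holds;*

(iii) *$T+N_K$ is maximal $\omega$-monotone for every closed ball $K$ whose interior meets $\operatorname{Dom}T$;*

(iv) *every $T$ has an uncountable graph;*

(v) *$T+S$ is maximal directionally submonotone at each point of its domain whenever* (Q) *holds;*

(vi) *for every $T$ there is $\kappa>0$ such that $\sup_{z\in H}\operatorname{dist}(z,\operatorname{Ran}(T+\kappa I))<\infty$.*

**Proof.** (i) $\Rightarrow$ (ii) is Corollary 8.1. The implications (ii) $\Rightarrow$ (iii) and (ii) $\Rightarrow$ (v) follow from Propositions 2 and 4. Theorem 8 with $S=0$ gives (i) $\Rightarrow$ (vi), and Theorem 5 gives (iv) $\Rightarrow$ (i).

(iii) $\Rightarrow$ (iv). Suppose that $T$ has a countable graph. Its domain is nonempty. It is not a singleton $\{a\}$, since maximality would then force $T(a)=H$. Take distinct $a,b\in\operatorname{Dom}T$. Let $K$ be a closed ball centered at $a$, of positive radius less than $\|a-b\|$, whose boundary misses the countable set $\operatorname{Dom}T$. Then $T+N_K=T|_K$, which is properly contained in $T$.

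For the two remaining implications, assume that (i) fails and let $T$ be the operator of Theorem 5.

(v) $\Rightarrow$ (i). By Baire's theorem, there is $p\in H$ such that $\langle p,\cdot\rangle$ is injective on $\operatorname{Dom}T$. Fix $a\in\operatorname{Dom}T$, and let $S$ be the normal cone operator of the hyperplane $a+p^\perp$. The function $\langle p,\cdot-a\rangle$ takes positive, negative and zero values on $\operatorname{Dom}T$, so (Q) holds. But
$$T+S=\{a\}\times(Ta+\mathbb Rp),$$
which is properly contained in the monotone operator $\{a\}\times H$. So (v) fails.

(vi) $\Rightarrow$ (i). Suppose that every point is at distance less than $R$ from $\operatorname{Ran}(T+\kappa I)$. By Theorem 5(c), the closed ball of radius $2R$ about $0$ is covered by finitely many balls of radius $R$. This is impossible, since it contains infinitely many points at mutual distance $2\sqrt2R$. ■

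**Remark.** For $0<\gamma\le1$, let $\omega(t):=(1+\log(1/t))^{-\gamma}$ on $(0,1]$ and $\omega(t):=1$ for $t>1$. The statements of Theorem 9 hold if $\gamma>1/2$ and fail if $\gamma\le1/2$. None of these moduli satisfies the usual Dini condition.

## 6 The case of pointwise maximal operators

One may also assume only the maximality of [5], at every point of the closure of the domain. Restricting the operator of Theorem 5 shows that the sum theorem then fails even when the second operator is monotone, bounded and everywhere defined. We do not claim that the square-Dini condition is the threshold for this notion.

**Theorem 10 (A nonconvex domain and a nonmaximal sum)** *Under the assumptions of Theorem 5, there are an $\omega$-monotone operator $T'$, a point $a\in\operatorname{Dom}T'$ and a Lipschitz convex function $g:H\to\mathbb R$ such that:*

(1) *$T'$ is maximal directionally submonotone at every point of the closure of its domain, which is a nonconvex cone with vertex $a$;*

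(2) *$T'+\partial g$ is not maximal directionally submonotone at $a$.*

**Proof.** Keep the notation of the proof of Theorem 5. Fix $a\in D$ and a unit vector $p$. Choose $\alpha\in(0,1)$ different from the countably many numbers $|\langle p,y-a\rangle|/\|y-a\|$, $y\in D\setminus\{a\}$. Put
$$g(x):=|\langle p,x-a\rangle|,\qquad K:=\{x\mid g(x)\ge\alpha\|x-a\|\},\qquad T':=T|_K.$$
The double cone $K$ is the closure of its interior, so it is the closure of $\operatorname{Dom}T'$. Its boundary meets $D$ only at $a$.

(1) Let $x\in K$, and let $T'\cup\{(x,\xi)\}$ be directionally submonotone at $x$. Consider the open cone $\Gamma:=\{d\mid\langle p,d\rangle>\alpha\|d\|\}$. At least one of $x+\Gamma$ and $x-\Gamma$ lies in $\operatorname{int}K$. By (11), the linear form $\Lambda$ is nonnegative on a nonempty open subset of $V$, so it is bounded. This means that $\sum_m\|W_m(x)-P_m\xi\|^2<\infty$, and hence $x\in D$.

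Therefore $x=a$ or $x\in\operatorname{int}K$. In both cases (11) applies to $d$ and to $-d$ for every $d\in\Gamma\cap V$. So $\Lambda=0$ and $\xi=Tx$.

(2) Take $\eta\perp p$ with $\|\eta\|=\alpha$. For $y\in K$ and $u^*\in\partial g(y)$,
$$\langle u^*-\eta,y-a\rangle=g(y)-\langle\eta,y-a\rangle\ge0.$$
Thus $T'+\partial g$ remains $\omega$-monotone when the pair $(a,Ta+\eta)$ is added to it. But $Ta+\eta$ does not belong to $(T'+\partial g)(a)=Ta+[-p,p]$. ■
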